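# Libraries of Actionable Strategy Certificates in Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Actionable Strategy Certificate (ASCert) uses local constraints to represent strategies that win a stochastic parity game with probability at least $\lambda$. In general, no finite family of ASCerts captures all winning strategies. We ask how many are needed to capture almost all memoryless ones. Suppose that the choices available at $n$ states are drawn independently, for instance by blocking actions or by sampling a memoryless strategy uniformly. Let $\rho>0$ be the probability that the outcome is winning, and let $\ell=\ln(e/\rho)$. If the choices at each of these states are all pure or all have the same support, then
$$\Big(O\big((\sqrt{n\ell}+\ell)/\varepsilon\big)\Big)^{n-1}$$
ASCerts, fixed in advance, capture all but an $\varepsilon$-fraction of the winning outcomes. The bound depends on the game only through $n$ and $\rho$. For $\rho,\varepsilon\le 1/2$ it is optimal up to the constant in the base, already for safety objectives in Markov decision processes. For arbitrary supports and colors $0,\dots,d$ with $d$ even, an extra factor $(d/2+1)^n$ suffices, and some dependence on $d$ is necessary. We also find the exact worst-case number of ASCerts needed to capture all pure memoryless winning strategies.

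## 1 Introduction

*Stochastic games on graphs* model a controller that faces both an adversary and chance. A parity objective describes the desired behavior, and a threshold $\lambda$ says how likely this behavior must be. Solving the game produces one strategy. This is often too rigid, since actions may become unavailable after deployment, or another control layer may dictate some choices.

Baier, Cauquil, Chau, Klüppelholz and Schmuck [2] introduced *Actionable Strategy Certificates* (ASCerts) for this situation. An ASCert combines a rank that must not grow in expectation with a template for liveness. The controller can then adapt each state's choice separately. The price is that the tolerated risk $1-\lambda$ must be divided among the states in advance, while different winning strategies divide it differently. In [2], one division is chosen heuristically.

In this paper we keep several divisions, that is, a *library* of ASCerts, and ask how large it must be to make re-synthesis almost always unnecessary. One would expect the answer to grow with the number of actions and the size of the game. For independent restrictions it does not. We show that the winning strategies of a stochastic parity game are then no harder to cover than a downward closed subset of the unit cube, with one dimension per uncertain state. We then solve this geometric covering problem up to the constant in the base.

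**Contribution.** We consider independent random restrictions at $n$ states that stay fixed during a play. We call them *plain* if, at each of these states, the choices are all pure or all have the same support.

- We prove a transfer theorem that turns covers of a down-set by boxes into libraries of ASCerts, with no loss in $\lambda$ (Theorem 1).
- For plain restrictions we obtain the bound in the abstract (Theorem 2). In particular, $(O(\sqrt n/\varepsilon))^{n-1}$ ASCerts miss a winning outcome with probability at most $\varepsilon$, whatever the game. General restrictions cost a further factor $(d/2+1)^n$.
- For $\rho,\varepsilon\le1/2$ we prove a matching lower bound (Theorem 3). For $\rho=1/2$ it persists even if the certified threshold may drop from $1/2$ to $1/(1+e^{\varepsilon\sqrt n})$. We also show that general restrictions force a dependence on the colors (Proposition 1).
- The worst-case number of ASCerts needed for *all* pure memoryless winning strategies is exactly the width of a product of chains (Theorem 4).

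The longer proofs are in the appendix.

**Related work.** *Permissive representations* have mostly been studied one at a time. In non-stochastic parity games, one permissive strategy with memory subsumes all memoryless winning strategies [3]. Strategy templates [1,19] treat sure and almost-sure winning. For quantitative objectives, Dräger et al. [10] optimize a single multi-strategy. Heck et al. [14] show that a single shield cannot in general be safe and admit all safe policies. We know of no earlier bounds on how many such representations are needed.

The closest structural results concern *lopsided*, or *ample*, sets [15]. Maat [17] showed that the winning strategies of several classes of games form lopsided sets, and Chepoi and Maat [8] extended this to non-binary choices. Our Lemma 1 is a version, for stochastic parity games with restricted choices, of the counting identity for such sets. It is also akin to the refined-index bijection for unique sink orientations of grids [13], and its game evaluates quantiles as the Bellman operator of [16] does. Lemma 3 is a standard compression argument (cf. [4]). Our contribution is to combine these tools into a covering theorem and to make it tight.

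On the *geometric* side, semi-algebraic regularity [12] gives covers by product sets, but their size depends on the dimension and description complexity, and hence on the game. For down-sets, the exponent $n-1$ is classical [11], and a uniform grid gives $(O(n/\varepsilon))^{n-1}$ boxes for additive error $\varepsilon$. Our improvement borrows the Margulis–Russo formula and the influence bound for monotone functions from Boolean analysis [18].

## 2 Preliminaries

**Notation.** We write $[i;j]=\{i,\dots,j\}$ and $[j]=[1;j]$. Vectors are compared componentwise, and $\mathbf 1$ is the all-ones vector. A *down-set* is a downward closed subset of $[0,1]^n$ or $\mathbb R^n$. Its boundary has measure zero. For $Z\subseteq[0,1]^n$ let ${\downarrow}Z=\bigcup_{\mathbf u\in Z}\prod_i[0,u_i]$.

**Stochastic Games.** We use the finite turn-based games $\mathcal G=(S,S_1,S_2,\bar s,Act,\delta)$ of [2]. For a distribution $\mu$ on $Act(s)$ let $\delta(s,\mu,\cdot)=\sum_a\mu(a)\delta(s,a,\cdot)$, and let $\mathrm{Post}(s,\mu)$ be its support. We identify actions with Dirac distributions.

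States have colors in $[0;d]$, with $d$ even. The objective $\Phi$ holds if the largest color seen infinitely often is even. A Player 1 strategy $\sigma$ is *winning* if $\inf_{\sigma_2}\Pr^{\sigma,\sigma_2}_{\bar s}(\Phi)\ge\lambda$. The *value* is the supremum of this infimum over $\sigma$. An *end component* is a strongly connected set of states and actions that is closed under successors. We use two standard facts.

- **(F1)** Both players have optimal strategies that are pure and memoryless [6].
- **(F2)** Under any strategies, the state-action pairs seen infinitely often almost surely form an end component [9].

**Strategy Templates.** A template $\Lambda=(U,D,\mathcal H)$ forbids the state-action pairs in $U$ and allows those in $D$ only finitely often. For each *live-group* $H\in\mathcal H$, some pair of $H$ must occur infinitely often if some source state of $H$ does. A strategy *follows* $\Lambda$ if these conditions hold almost surely, from every state and against every opponent.

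**ASCerts.** A *certificate* for $I\subseteq S$ and $\lambda$ is a vector $\mathbf x\in[0,1]^S$ with $\mathbf x(\bar s)\le1-\lambda$ and $\mathbf x=1$ outside $I$, such that
$$\mathbf x(s)\ \ge\ \sum_{s'}\delta(s,\mu,s')\,\mathbf x(s') \tag{1}$$
holds for all actions $\mu$ at all $s\in I\cap S_2$. A strategy *follows* $\mathbf x$ if every distribution it plays in $I\cap S_1$ satisfies (1).

The subgame $\mathcal G[I,\mathbf x]$ keeps the states in $I$ and the actions that lie in the support of a distribution satisfying (1). Transitions leaving $I$ go to a sink $\bot$. A triple $T=(I,\mathbf x,\Lambda)$ is an *ASCert* if $\mathbf x$ is a certificate and every strategy following $\Lambda$ in $\mathcal G[I,\mathbf x]$ wins $\Phi\vee\lozenge\bot$ almost surely from every state. A strategy *follows* $T$ if it follows $\mathbf x$ and $\Lambda$.

- **(F3)** A strategy that follows an ASCert is winning [2, Theorem 2].

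## 3 Overview and Problem Statement

**A Motivating Example.** The robot of [2] starts at one of two equally likely locations $s_1,s_2$. At $s_i$ it takes a risky path with probability $p_i$, and this path fails half of the time. If the remaining choices are optimal, the robot wins for $\lambda=3/4$ exactly when $p_1+p_2\le1$.

The ranks $\mathbf x(s_1)=t/2$ and $\mathbf x(s_2)=(1-t)/2$ permit the rectangle $[0,t]\times[0,1-t]$. The choice $t=1/2$ in [2] captures half of the winning triangle. No finite library captures all of it, since each rectangle touches the hypotenuse only once. However, the $N$ choices $t=j/(N+1)$ miss only a fraction $1/(N+1)$.

**Runtime Restrictions.** A *menu* at $s\in S_1$ is a finite nonempty set of distributions on $Act(s)$. A *configuration* $M$ assigns a menu $M_s$ to each $s\in S_1$. A memoryless strategy is *available* if $\sigma(s)\in M_s$ for all $s$. The configuration is *winning* if some available strategy is winning. It is *captured* by an ASCert if some available strategy follows that ASCert.

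**Definition 1.** A *prior* $\mathbb P$ is a Borel distribution on configurations under which the menus are independent and of bounded size. The states $s_1,\dots,s_n$ whose menus are not almost surely constant are *uncertain*. The prior is *plain* if, at each uncertain state, the distributions that can be offered are all Dirac or all have the same support.

Blocking random sets of actions gives a plain prior, whose menus list the remaining actions. So does drawing each $\sigma(s)$ uniformly from its simplex and offering only $\sigma(s)$. In that case $\mathbb P$ measures the volume of sets of memoryless strategies.

Throughout, we assume $n\ge1$ and write
$$\rho=\mathbb P(M\text{ is winning})>0,\qquad \ell=\ln(e/\rho).$$
Being winning and being captured are semi-algebraic conditions, so these events are measurable. A set of ASCerts is an *$\varepsilon$-complete library* if the winning configurations captured by none of its members have probability at most $\varepsilon\rho$.

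> **Problem Statement:** Given $n$, $\rho$ and $\varepsilon$, how large must an $\varepsilon$-complete library be, in the worst case over all games and priors?

Independence is essential. If $(p_1,p_2)$ is drawn uniformly from the hypotenuse in the example, every finite library captures probability zero.

**Challenges and Approach.** In the example, each state has one parameter, and smaller is safer. In general there is no such order, because the better of two choices at one state depends on the choices elsewhere. We therefore describe a local constraint only by the probability that it can be met. The achievable vectors of these probabilities form a down-set, and its volume turns out to be exactly $\rho$. Moreover, a library captures at least the volume of the down-set generated by its own vectors. Comparing the two volumes bounds what the library misses.

## 4 From Games to Down-Sets

This section reduces the problem to geometry. We first treat finitely many menus, then construct ASCerts, and finally pass to arbitrary priors.

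### 4.1 Quota Games

Suppose each $s_i$ has a list of $K_i$ menus, possibly with repetitions, and every other Player 1 state has a fixed menu. For $\mathbf k\in\prod_i[K_i]$, the *quota game* $\mathcal G\langle\mathbf k\rangle$ replaces a move at $s_i$ by three steps:

1. Player 1 offers $k_i$ positions of the list.
2. Player 2 picks one of them.
3. Player 1 picks a distribution $\mu$ from that menu, and the successor is drawn from $\delta(s_i,\mu,\cdot)$.

There is one auxiliary state for each offer and one for each position, all of color $0$. At its other states, Player 1 picks from the fixed menu.

**Lemma 1.** *The number of vectors $\mathbf k$ for which $\mathcal G\langle\mathbf k\rangle$ has value at least $\lambda$ equals the number of position vectors in $\prod_i[K_i]$ whose configuration is winning.*

The proof introduces the quotas one state at a time and uses (F1) for both players.

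### 4.2 Constructing ASCerts

A *selection* $A$ assigns a finite nonempty set $A_s$ of distributions to each $s\in S_1$. Let $\mathcal M_A$ be the Markov decision process (MDP) in which Player 2 makes all choices. Its *moves* are the actions at states of $S_2$ and the elements of $A_s$ at $s\in S_1$. The selection is *winning* if the minimal probability of $\Phi$ from $\bar s$ in $\mathcal M_A$ is at least $\lambda$. A state is *mixed* if the elements of $A_s$ are neither all Dirac nor all of the same support.

**Definition 2.** A *tile* $B$ is given by a vector $\mathbf x\in[0,1]^S$ and a family $F_s$ of action sets for each $s\in S_1$. It consists of the sets
$$B_s=\{\mu\mid \operatorname{supp}\mu\in F_s\text{ and }\mu\text{ satisfies (1) at }s\}.$$
It is *$\kappa$-certified* if there are at most $\kappa$ ASCerts such that every memoryless strategy in $\prod_sB_s$ follows one of them.

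**Lemma 2.** *For every winning selection $A$ with $r$ mixed states, there is a $(d/2+1)^r$-certified tile $B$ with $A_s\subseteq B_s$ for all $s$.*

The certificate comes from the value vector of $\mathcal M_A$. Mixed states need several templates, because a template that admits two supports also admits some combinations of them, and these may lose.

*Remark 1 (Synthesis).* An offer can be simulated with $O(K_i^2)$ states. Player 1 scans the list and offers $k_i$ positions one by one, and Player 2 may decline all but the last. A state records the current position and the number of offers still owed. Pure memoryless strategies of Player 1 again correspond to $k_i$-element sets, so the value is unchanged. For plain lists with rational data, the ASCert for a winning quota is thus obtained by solving one game of polynomial size and one MDP.

### 4.3 The Transfer Theorem

Fix a prior. Let $\kappa=1$ if it is plain, and $\kappa=(d/2+1)^n$ otherwise. Consider the $\kappa$-certified tiles $B$ for which $B_s$ meets the constant menu at every state that is not uncertain. The *profile* of such a tile is the vector with entries
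$$\pi_i(B)=\mathbb P(M_{s_i}\cap B_{s_i}\neq\emptyset),\qquad i\in[n].$$
Let $\Delta\subseteq[0,1]^n$ be the down-set generated by these profiles.

**Lemma 3.** *Let $E_i^j$, for $j\in[N]$, be events in probability spaces $(\Omega_i,\mathbb P_i)$, $i\in[n]$. The product measure of $\bigcup_j\prod_iE_i^j$ is at least the volume of $\bigcup_j\prod_i[0,\mathbb P_i(E_i^j)]$.*

*Proof.* Fix all coordinates but the $i$th. The section of the union is $\bigcup_{j\in J}E_i^j$ for some $J$, and has measure at least $\max_{j\in J}\mathbb P_i(E_i^j)$. This maximum is the length of the section after we replace $\Omega_i$ by $[0,1]$ and each $E_i^j$ by $[0,\mathbb P_i(E_i^j)]$. By Fubini's theorem, the replacement does not increase the measure. Apply it for $i=1,\dots,n$. ∎

**Theorem 1 (Transfer).** *For every stochastic parity game and prior, $\operatorname{vol}(\Delta)=\rho$. For every finite $Z\subseteq\Delta$, there is a library of at most $\kappa|Z|$ ASCerts whose missed winning configurations have probability at most $\operatorname{vol}(\Delta\setminus{\downarrow}Z)$.*

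The members of the library need no coordination. Any choice of one certified tile with profile at least $\mathbf u$, for each $\mathbf u\in Z$, works.

## 5 Libraries of ASCerts

We now bound the size of almost complete libraries from above and below, and then turn to complete libraries.

### 5.1 Almost Complete Libraries

**Lemma 4.** *Let $\Delta\subseteq[0,1]^n$ be a down-set of volume $\rho>0$, and let $\varepsilon\in(0,1]$. There is a set $Z\subseteq\Delta$ with $\operatorname{vol}(\Delta\setminus{\downarrow}Z)\le\varepsilon\rho$ and $|Z|\le\big(2000(\sqrt{n\ell}+\ell)/\varepsilon\big)^{n-1}$.*

The proof rounds to a grid in log-odds coordinates. There, the rate at which a diagonal shift loses volume is governed by a sum of $n$ independent centered variables, which explains the square root. Together with Theorem 1, this gives our main result.

**Theorem 2 (Upper Bound).** *For every stochastic parity game, threshold, prior and $\varepsilon\in(0,1]$, there is an $\varepsilon$-complete library of size at most*
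$$\kappa\cdot\left(\frac{2000\,(\sqrt{n\ell}+\ell)}{\varepsilon}\right)^{n-1},$$
*where $\kappa=1$ for plain priors and $\kappa=(d/2+1)^n$ in general.*

**Corollary 1.** *For every plain prior and $\varepsilon\in(0,1]$, there is a library of at most $(4000\sqrt n/\varepsilon)^{n-1}$ ASCerts whose missed winning configurations have probability at most $\varepsilon$.*

*Proof.* If $\rho\le\varepsilon$, take the empty library. Otherwise apply Theorem 2 with $\varepsilon/\rho$, and use $\rho\sqrt\ell\le\rho\ell\le1$. ∎

The index of a member thus takes at most $\frac12\log_2n+\log_2(1/\varepsilon)+O(1)$ bits per uncertain state. Once a suitable index is known, each state can choose from its own menu without seeing the others.

### 5.2 Lower Bounds

**Theorem 3 (Lower Bound).** *Let $n\ge2$, $\rho,\varepsilon\in(0,1/2]$ and $\lambda=1/2$. There is an MDP with a safety objective, two sinks and $n$ further states with two actions each, with the following properties. A uniformly random memoryless strategy is winning with probability $\rho$, and every $\varepsilon$-complete library for this prior has size at least*
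$$\left(\frac{\sqrt{n\ell}+\ell}{240\,\varepsilon}\right)^{n-1}.$$
*For $\rho=1/2$, this holds even if the members need only be ASCerts for the threshold $1/(1+e^{\varepsilon\sqrt n})$.*

For plain priors in this range, an adversary, more actions and a parity objective can therefore increase only the constant in the base. For other priors the colors do matter.

**Proposition 1.** *For all $n\ge1$ and even $d\ge2$, there are an MDP with colors in $[0;d]$ and a prior with at most $n$ uncertain states and $\rho=\lambda=1$, such that every $\varepsilon$-complete library has at least $(1-\varepsilon)(d/2)^n$ members.*

### 5.3 Complete Libraries for Pure Strategies

For pure strategies we can take $\varepsilon=0$, and the worst case can be determined exactly.

**Theorem 4.** *Suppose the Player 1 states with more than one action have $K_1,\dots,K_n$ actions. Let $W$ be the largest coefficient of $\prod_i(1+z+\dots+z^{K_i-1})$. Then there are at most $W$ ASCerts such that every pure memoryless winning strategy follows one of them. For all $K_1,\dots,K_n$, some MDP with a safety objective and some threshold require $W$ ASCerts.*

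For binary choices this number is $\binom n{\lfloor n/2\rfloor}$.

## 6 Conclusion

We measured the incompleteness of ASCerts by the size of a library that nearly removes it. Under independent plain restrictions, the worst-case size is $\big(\Theta((\sqrt{n\ell}+\ell)/\varepsilon)\big)^{n-1}$ for $\rho,\varepsilon\le1/2$. It grows quickly with the number of uncertain states, but not with the rest of the game.

Our results do not cover menus that change during a play, and we have not evaluated the construction experimentally. For general priors, it remains open whether the lower bounds of Theorem 3 and Proposition 1 multiply.

## References

1. Anand, A., Nayak, S.P., Schmuck, A.-K.: Synthesizing permissive winning strategy templates for parity games. CAV (2023)
2. Baier, C., Cauquil, D., Chau, C., Klüppelholz, S., Schmuck, A.-K.: Towards actionable strategy certificates in stochastic parity games. arXiv:2609.08529 (2026)
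3. Bernet, J., Janin, D., Walukiewicz, I.: Permissive strategies: from parity games to safety games. RAIRO Theor. Inform. Appl. 36 (2002)
4. Bollobás, B., Radcliffe, A.J.: Defect Sauer results. J. Combin. Theory A 72 (1995)
5. de Bruijn, N.G., van Ebbenhorst Tengbergen, C., Kruyswijk, D.: On the set of divisors of a number. Nieuw Arch. Wiskunde 23 (1951)
6. Chatterjee, K., Jurdziński, M., Henzinger, T.A.: Quantitative stochastic parity games. SODA (2004)
7. Chen, J., Rubin, H.: Bounds for the difference between median and mean of gamma and Poisson distributions. Statist. Probab. Lett. 4 (1986)
8. Chepoi, V., Maat, M.: Ample sets in Cartesian products. arXiv:2607.04014 (2026)
9. de Alfaro, L.: Formal verification of probabilistic systems. Ph.D. thesis, Stanford University (1997)
10. Dräger, K., Forejt, V., Kwiatkowska, M., Parker, D., Ujma, M.: Permissive controller synthesis for probabilistic systems. TACAS (2014)
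11. Dudley, R.M.: Uniform Central Limit Theorems. Cambridge University Press (1999)
12. Fox, J., Pach, J., Suk, A.: A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. SIAM J. Comput. 45 (2016)
13. Gärtner, B., Morris, W.D., Rüst, L.: Unique sink orientations of grids. Algorithmica 51 (2008)
14. Heck, L., Macák, F., Andriushchenko, R., Češka, M., Junges, S.: Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888 (2026)
15. Lawrence, J.: Lopsided sets and orthant-intersection by convex sets. Pacific J. Math. 104 (1983)
16. Lobo, E., Cousins, C., Zick, Y., Petrik, M.: Percentile criterion optimization in offline reinforcement learning. NeurIPS (2023)
17. Maat, M.: Connecting strategy improvement, the simplex algorithm and lopsidedness. arXiv:2509.16075 (2025)
18. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
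19. Phalakarn, K., Pruekprasert, S., Hasuo, I.: Winning strategy templates for stochastic parity games towards permissive and resilient control. ICTAC (2024)
20. Vapnik, V.N., Chervonenkis, A.Y.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16 (1971)

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Consider any state of a stochastic parity game, and the games obtained by keeping only one action there. By (F1), the original value is the maximum of their values if Player 1 owns the state, and the minimum if Player 2 does.

For $j\in[0;n]$ and $\mathbf y\in\prod_i[K_i]$, consider the game that uses quota $y_i$ at $s_i$ for $i\le j$, and the menu at position $y_i$ for $i>j$. Let $\Gamma_j$ be the set of $\mathbf y$ for which its value is at least $\lambda$. By (F1), $\Gamma_0$ consists of the position vectors of winning configurations. It suffices to show $|\Gamma_j|=|\Gamma_{j-1}|$.

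Fix all coordinates but the $j$th. Let $v_a$ be the value when $s_j$ has the menu at position $a$. Apply the observation above to Player 1's offer and then to Player 2's pick. Additional steps of color $0$ do not affect $\Phi$, so the value with quota $k$ is
$$\max_{J\subseteq[K_j],\,|J|=k}\ \min_{a\in J}v_a .$$
This is at least $\lambda$ exactly when $k\le|\{a\mid v_a\ge\lambda\}|$. Hence $\Gamma_j$ and $\Gamma_{j-1}$ have equally many points on every line in direction $j$. ∎

### A.2 Proof of Lemma 2

**The tile.** Let $v(s)$ be the minimal probability of $\Phi$ from $s$ in $\mathcal M_A$. Put $\mathbf x=1-v$ and $I=\{s\mid v(s)>0\}$. Since $\Phi$ is prefix-independent, every move of $\mathcal M_A$ satisfies (1). Thus $\mathbf x$ is a certificate for $I$ and $\lambda$. Together with $F_s=\{\operatorname{supp}\mu\mid\mu\in A_s\}$, it defines a tile $B$ containing $A$.

**Levels.** For odd $c$ and $s\in I$, consider the end components of $\mathcal M_A$ that contain $s$ and consist of states in $I$ of color at most $c$. Let $E_c(s)$ be the union of their state sets. If nonempty, it is the state set of a maximal such component. For fixed $c$ these sets are equal or disjoint, and they grow with $c$. Moreover,
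$$\text{no set }E_c(s)\text{ contains a state of color }c. \tag{2}$$
Otherwise Player 2 could stay in that component and visit all its states infinitely often, giving $v(s)=0$.

The *level* of a distribution $\mu$ at $s$ is the number of odd $c\in[0;d]$ with $\mathrm{Post}(s,\mu)\subseteq E_c(s)$. It lies in $[0;d/2]$ and depends only on $\operatorname{supp}\mu$. Since the sets $E_c(s)$ are nested, it determines for which $c$ the inclusion holds.

**The templates.** At each mixed $s\in I\cap S_1$, choose a level that occurs in $F_s$, and let $F_s'$ consist of the supports of that level. At the other states of $I\cap S_1$ let $F'_s=F_s$. There are at most $(d/2+1)^r$ choices.

For each choice, define $\Lambda=(U,\emptyset,\mathcal H)$ as follows. At each $s\in I\cap S_1$, the actions outside $\bigcup F'_s$ are unsafe. For each minimal action set $X$ that meets every member of $F'_s$, the set $\{s\}\times X$ is a live-group.

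Every strategy in $\prod_sB_s$ has its supports in the families $F'_s$ for one of these choices. It follows $\mathbf x$ and avoids $U$. At each visit to $s$, it plays each live-group at $s$ with a fixed positive probability. Hence it follows $\Lambda$.

**Almost-sure winning.** It remains to show that $(I,\mathbf x,\Lambda)$ is an ASCert. Take any strategy following $\Lambda$ in $\mathcal G[I,\mathbf x]$ and any opponent. By (F2), almost every play that avoids $\bot$ satisfies $\Lambda$ and has a recurring end component. Let $C\subseteq I$ be its state set and $R(s)$ its action sets.

For $s\in C\cap S_1$ we have $R(s)\subseteq\bigcup F'_s$. Also, $R(s)$ contains a member of $F'_s$. Otherwise its complement would meet all members, and a live-group would be violated. We claim the following for every $s\in C$ and odd $c$:

(∗) If some $a\in R(s)$ has a successor outside $E_c(s)$, then $\mathcal M_A$ has a move $\mu$ at $s$ with $\mathrm{Post}(s,\mu)\subseteq C$ and $\mathrm{Post}(s,\mu)\not\subseteq E_c(s)$.

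If $s\in S_2$, or if $A_s$ consists of Dirac distributions, take $\mu=a$. Otherwise all members of $F_s'$ have the same level. One of them contains $a$ and so can leave $E_c(s)$. Hence all of them can, and we take a move whose support is a member of $F'_s$ inside $R(s)$.

Now suppose that the largest color $c$ in $C$ is odd. For $s\in C$, define its *block* to be $E_c(s)$ if this set is nonempty, and $\{s\}$ otherwise. Blocks are equal or disjoint.

Each block contains a state $s\in C$ to which (∗) applies. This is immediate if $E_c(s)=\emptyset$. Otherwise, by (2), the block omits a state of $C$. Since $(C,R)$ is strongly connected, one of its actions leaves the block.

Choose one move from (∗) for each block, and draw an edge from that block to every block containing a successor of the move. Take a bottom strongly connected component of this graph. Its blocks, with their internal moves and the chosen moves, form an end component of $\mathcal M_A$ inside $I$ with colors at most $c$. For each chosen move $\mu$ at $s$ in it, the definition of $E_c(s)$ gives $\mathrm{Post}(s,\mu)\subseteq E_c(s)$. This contradicts (∗). So the largest color in $C$ is even. ∎

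### A.3 Proof of Theorem 1

**Capturing.** Let $Z\subseteq\Delta$ be finite. For each $\mathbf u\in Z$, choose a $\kappa$-certified tile with profile at least $\mathbf u$, and collect the associated ASCerts. If all menus of a configuration meet the sets $B_s$ of one of these tiles, the configuration is captured. By Lemma 3, the library captures probability at least $\operatorname{vol}({\downarrow}Z)$.

Captured configurations are winning by (F3). So the library misses winning configurations of probability at most $\rho-\operatorname{vol}({\downarrow}Z)$, and it remains to prove $\operatorname{vol}(\Delta)=\rho$. The sets ${\downarrow}Z$ exhaust $\Delta$ up to a null set, which already gives $\operatorname{vol}(\Delta)\le\rho$.

**The reverse inequality.** Fix $\eta>0$, and sample a list of $K$ independent menus at each uncertain state. The following hold with probability tending to one as $K\to\infty$.

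(a) At least $(\rho-\eta)K^n$ position vectors give winning configurations.

Indeed, the winning fraction has mean $\rho$. Position vectors that differ in every coordinate give independent configurations, so its variance is at most $n/K$.

(b) For every tile $B$ and every $i$, the fraction of listed menus at $s_i$ that meet $B_{s_i}$ is at most $\mathbb P(M_{s_i}\cap B_{s_i}\neq\emptyset)+\eta$.

Indeed, regard menus as tuples of a fixed length. The event of meeting $B_{s_i}$ is a Boolean combination of boundedly many half-spaces and finitely many support conditions. These events form a semi-algebraic family of finite VC dimension, so their empirical frequencies converge uniformly [20].

Fix lists satisfying (a) and (b), and the support condition if the prior is plain. By Lemma 1, at least $(\rho-\eta)K^n$ quota games have value at least $\lambda$.

In each such game $\mathcal G\langle\mathbf k\rangle$, fix a pure memoryless optimal strategy of Player 1. It offers $k_i$ positions at $s_i$ and picks one distribution for each. At the other Player 1 states of $\mathcal G$ it picks a single distribution. These picks form a selection $A$, and the remaining game is $\mathcal M_A$ with additional steps of color $0$. So $A$ is winning. It has at most $n$ mixed states, and none if the prior is plain. Lemma 2 and (b) give a $\kappa$-certified tile with profile at least $\mathbf k/K-\eta\mathbf 1$.

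The cubes $\prod_i((k_i-1)/K,\,k_i/K]$ for these vectors $\mathbf k$ are disjoint and have total volume at least $\rho-\eta$. If $\mathbf u$ lies in one of them and $\mathbf u\ge\eta\mathbf 1$, then $\mathbf u-\eta\mathbf 1\in\Delta$. Hence $\operatorname{vol}(\Delta)\ge\rho-(n+1)\eta$. Let $\eta\to0$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 4

For $n=1$, one point suffices. Let $n\ge2$ and $m=n-1$.

**Coordinates.** Substitute $z_i=\ln(u_i/(1-u_i))$ on $(0,1)^n$. Then $\Delta$ becomes a down-set $E\subseteq\mathbb R^n$, and volume becomes the measure $\nu$ with density $f=\prod_iu_i(1-u_i)$. Let $g(\mathbf z)=e^{-\|\mathbf z\|_1/2}$ and $\partial=\sum_i\partial/\partial z_i$. Then
$$f\le g^2,\qquad \int g=4^n,\qquad |\partial g|\le ng,\qquad \partial f=Yf\quad\text{with } Y=\sum_i(1-2u_i).$$

For $h>0$ let $E^h=\{\mathbf z\in E\mid\mathbf z+h\mathbf 1\notin E\}$. Since $E-h\mathbf 1\subseteq E$, for $\varphi\in\{f,g\}$ we have
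$$\int_{E^h}\varphi=\int_E\big(\varphi(\mathbf z)-\varphi(\mathbf z-h\mathbf 1)\big)\,d\mathbf z=\int_0^h\!\!\int_{E-t\mathbf 1}\partial\varphi\ d\mathbf z\,dt. \tag{3}$$

**The measure of $E^h$.** Under $\nu$, the variable $Y$ is a sum of $n$ independent centered variables in $[-1,1]$. Thus $\mathbb E\,e^{\theta Y}\le e^{n\theta^2/2}$. For an event $X$ of measure $a>0$, Jensen's inequality gives $e^{\theta\,\mathbb E[Y\mid X]}\le e^{n\theta^2/2}/a$. Optimizing $\theta$ yields
$$\int_XY\,d\nu\le a\sqrt{2n\ln(e/a)}.$$
The right side increases with $a\in(0,1]$. Also $|Y|\le n$, and $\nu(E-t\mathbf 1)\le\rho$ for $t\ge0$. So (3) gives
$$\nu(E^h)\le hq\rho,\qquad\text{where } q=\min\{n,\sqrt{2n\ell}\}\ge1. \tag{4}$$

Far from the origin we need a second estimate. Put $R=8(n+\ell)$. For $j\ge1$ we have $n4^ne^{-jR/2}\le\rho e^{-4j}$, since $n4^n\le e^{4n}$ and $e^{-\ell}=\rho/e$. On $\{\|\mathbf z\|_1\ge jR\}$ we have $f\le e^{-jR/2}g$. Using (3) with $\varphi=g$, we obtain for $j\ge 1$
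$$\nu\big(E^h\cap\{\|\mathbf z\|_1\ge jR\}\big)\le h\rho e^{-4j},\qquad \nu\big(\|\mathbf z\|_1\ge jR\big)\le\rho e^{-4j}. \tag{5}$$

**Rounding.** Let $h_j=2^j\varepsilon/(2q)$, and let $J\ge1$ be the first index with $h_J>1$. For $0\le j<J$, take all $\mathbf z\in E\setminus E^{h_j}$ with $jR\le\|\mathbf z\|_1<(j+1)R$, and round them up to the grid $h_j\mathbb Z^n$. This gives finitely many points, all in $E$. Let $Z_j$ be the maximal ones, and let $Z$ be the image of $\bigcup_jZ_j$ in the cube.

By (4) and (5), the part of $E$ that lies below none of these points has measure at most
$$h_0q\rho+\sum_{j=1}^{J-1}h_j\rho e^{-4j}+\rho e^{-4J}\ \le\ \frac{\varepsilon\rho}2+h_0\rho\sum_{j\ge1}(2e^{-4})^j\ \le\ \varepsilon\rho.$$
Here we used $h_J>1$ and $h_0\le\varepsilon/2$.

**Counting.** Each $Z_j$ is an antichain, so its points are determined by their first $m$ coordinates. After division by $h_j$, these form an integer vector of $1$-norm at most $T=(j+1)R/h_j+m$. The number of such vectors is at most
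$$2^m\binom{\lfloor T\rfloor+m}{m}\le\Big(\frac{2e(T+m)}m\Big)^m\le\Big(\frac{j+1}{2^j}\cdot\frac{4eR}{h_0m}\Big)^m,$$
because $2m\le R\le R/h_j$. Since $(j+1)/2^j\le1$ and $\sum_{j\ge0}(j+1)/2^j=4$, we get $|Z|\le\big(16eR/(h_0m)\big)^m$. Finally, $m\ge n/2$ gives
$$\frac R{h_0m}\le\frac{32(q+q\ell/n)}\varepsilon\le\frac{32\sqrt2\,(\sqrt{n\ell}+\ell)}\varepsilon,$$
and $16e\cdot32\sqrt2<2000$. ∎

### B.2 Proof of Theorem 3

Let $m=n-1$. Let $f(y)=y^me^{-y}/m!$ be the density of a sum of $n$ independent standard exponentials, and let $Q(y)=\int_y^\infty f$. Choose $L$ with $Q(L)=\rho$. The median of this distribution exceeds $n-1/3$ [7]. Hence $L>m$ and $Q(m)\ge1/2$.

**The MDP.** The states are $s_1=\bar s,s_2,\dots,s_n$ and two sinks, *goal* and *fail*. The sink *fail* has color $1$, and all other states have color $0$. At $s_i$, the action *risky* leads to $s_{i+1}$, where $s_{n+1}$ means *fail*. The action *safe* leads to *goal* with probability $1/(e^L-1)$, and to $s_1$ otherwise.

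Let $p_i$ be the probability of *risky* at $s_i$. Put $y_i=-\ln p_i$ and $y=\sum_iy_i$. Each round starting in $s_1$ fails with probability $e^{-y}$ and reaches *goal* with probability $(1-e^{-y})/(e^L-1)$. So the odds of satisfying $\Phi$ are
$$\frac{e^y-1}{e^L-1}. \tag{6}$$
The strategy is winning exactly when $y\ge L$. For uniform $p_i$, the $y_i$ are independent standard exponentials, so this has probability $\rho$.

**One ASCert.** Let $w\ge0$, and let $T$ be an ASCert for the threshold $1/(1+e^w)$. Consider the memoryless strategies of full support that follow $T$. Following $\mathbf x$ is a statewise condition, and following $\Lambda$ depends only on supports. So these strategies form a product set.

If this set is nonempty, let $b_i\ge0$ be the infimum of $y_i$ over it. By (F3) and (6), every member satisfies $e^y\ge1+e^{-w}(e^L-1)\ge e^{L-w}$. Hence $\sum_ib_i\ge L-w$.

Given $y$, the vector $(y_i)$ is uniform on a simplex. The event that $y_i\ge b_i$ for all $i$ has conditional probability $\max\{0,1-\sum_ib_i/y\}^m$. Thus, for $t>0$,
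$$\mathbb P\big(T\text{ captures the strategy}\ \big|\ L\le y\le L+t\big)\le\Big(\frac{t+w}L\Big)^m. \tag{7}$$

**The library.** The hazard rate $r=f/Q$ satisfies
$$1/r(y)=\int_0^\infty(1+\xi/y)^me^{-\xi}\,d\xi, \tag{8}$$
so it is increasing. Put $\gamma=Lr(L)$ and $t=3\varepsilon/r(L)$. Since $\varepsilon\le1/2$, the slab $L\le y\le L+t$ has probability at least $\rho(1-e^{-3\varepsilon})\ge\frac32\varepsilon\rho$. An $\varepsilon$-complete library must capture at least a third of it. If $w\le t$, then by (7) its size is at least
$$\frac13\Big(\frac L{2t}\Big)^m\ge\Big(\frac\gamma{18\varepsilon}\Big)^m. \tag{9}$$

For the first claim of the theorem, $w=0$. For the second, $\rho=1/2$ and $w=\varepsilon\sqrt n$. The density $f$ is largest at $m$, so Stirling's bound gives $r(L)\le2f(m)\le2/\sqrt{2\pi m}\le3/\sqrt n$. Thus $w\le t$ in both cases.

**Estimating $\gamma$.** Inserting $(1+\xi/L)^m\le e^{\xi m/L}$ in (8) gives $\gamma\ge L-m$. Stirling's bound gives $\gamma\ge mf(m)\ge\sqrt m/e$. Moreover,
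$$\ell=1+\ln\frac1{Q(m)}+\int_m^Lr\ \le\ 2+\gamma\,\frac{L-m}L\ \le\ 2+\min\Big\{\gamma,\frac{\gamma^2}m\Big\}.$$
Hence $\ell\le(2e+1)\gamma\le7\gamma$, and $n\ell\le2m\ell\le2(2e^2+1)\gamma^2\le36\gamma^2$. So $\sqrt{n\ell}+\ell\le13\gamma$. Since $13\cdot18<240$, the theorem follows from (9). ∎

### B.3 Proof of Proposition 1

The initial state has one action, which leads uniformly to $s_1,\dots,s_n$. All these states have color $0$. For $c\in[d]$, the action $a_c$ leads from $s_i$ to a state $t_{i,c}$ of color $c$, whose only action returns to $s_i$. At each $s_i$, the prior draws $j\in[d/2]$ uniformly and offers only the uniform distribution on $\{a_{2j-1},a_{2j}\}$. All $(d/2)^n$ resulting strategies win almost surely.

Suppose two different ones, $\sigma$ and $\sigma'$, follow the same ASCert $(I,\mathbf x,\Lambda)$, with indices $j<j'$ at $s_i$. Let $\tau$ agree with $\sigma$, except that at $s_i$ it is uniform on $\{a_{2j-1},a_{2j},a_{2j'-1}\}$.

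Since $\lambda=1$, the vector $\mathbf x$ vanishes on all states reachable under $\sigma$ or $\sigma'$. So $\tau$ follows $\mathbf x$. The pairs that recur under $\tau$ from $s_i$ are those of $\sigma$, together with two that recur under $\sigma'$. They therefore avoid $U\cup D$. Live-groups triggered under $\sigma$ remain satisfied. The only newly recurring state is $t_{i,2j'-1}$, and its single action satisfies every live-group with that source.

Thus $\tau$ follows the ASCert. But from $s_i$ its largest recurring color is $2j'-1$, contradicting (F3). Each ASCert therefore captures at most one of the $(d/2)^n$ equally likely strategies. ∎

### B.4 Proof of Theorem 4

**Upper bound.** At $s_i$, list the $K_i$ menus that consist of a single action. Let $\Gamma$ be the set of quotas with value at least $\lambda$. By Lemma 1, $|\Gamma|$ is the number of pure memoryless winning strategies. The maximal elements of $\Gamma$ form an antichain in $\prod_i[K_i]$. Such an antichain is no larger than the largest level of this product of chains [5], which has size $W$.

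For each maximal $\mathbf k$, a pure memoryless optimal strategy in $\mathcal G\langle\mathbf k\rangle$ gives a winning selection with $k_i$ actions at $s_i$ and no mixed states. By Lemma 2, all strategies in this product follow one ASCert. By Lemma 3 with uniform measures, the union of these products contains at least $|\Gamma|$ strategies. All of them are winning, so the union contains every pure memoryless winning strategy.

**Lower bound.** Take the states and colors of Appendix B.2. At $s_i$, let action $j\in[0;K_i-1]$ lead to $s_{i+1}$ with probability $2^{-j}$, and to *goal* otherwise. Choose $b$ such that $z^b$ has coefficient $W$, and put $\lambda=1-2^{-b}$. The $W$ strategies $(j_i)$ with $\sum_ij_i=b$ are winning.

Only sinks recur in this MDP, so following an ASCert is a statewise condition. If two of these strategies followed the same ASCert, so would their componentwise minimum. That strategy fails with probability greater than $2^{-b}$, contradicting (F3). ∎
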